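# The Relation Between ν and ϵ in Support Vector Regression: Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Lin showed how the optimal solutions of ν-Support Vector Regression (ν-SVR) correspond to those of ϵ-Support Vector Regression (ϵ-SVR). The matching pairs (ν, ϵ) form a polygonal curve, and we study how many edges it can have. Each of the $l$ training points has five possible states, so counting active sets gives the bound $5^l$. We prove that for every kernel there are only $O(l\,3^l)$ edges. We also determine the worst-case exponential rate at every ν and find a transition at ν = 2/3. For fixed $\nu_0\in(0,2/3]$, the largest number of edges in a small rectangle to the right of $\nu_0$ is $\Theta(3^l)$. For fixed $\nu_0\in(2/3,1)$, the largest number of edges to the right of $\nu_0$ is $\Theta(\rho(\nu_0)^l/l)$, where $\rho(\nu)=2^\nu\nu^{-\nu}(1-\nu)^{-(1-\nu)}$. All lower bounds hold for the RBF kernel.

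## 1 Introduction

Support vector regression fits a function to data $(\mathbf x_1,y_1),\ldots,(\mathbf x_l,y_l)$ and ignores errors smaller than a tube width ϵ. In ν-SVR (Schölkopf et al. 2000), this width is one of the variables:

$$
(P_\nu)\qquad
\begin{aligned}
\min\ \ &\tfrac12\mathbf w^T\mathbf w+C\Big(\nu\epsilon+\frac1l\sum_{i=1}^l(\xi_i+\xi_i^*)\Big)\\
&-\epsilon-\xi_i^*\le \mathbf w^T\phi(\mathbf x_i)+b-y_i\le\epsilon+\xi_i,\\
&\xi_i,\xi_i^*\ge0,\quad \epsilon\ge0 .
\end{aligned}
$$

The parameters are $C>0$ and $\nu\in[0,1]$, and ϕ is a feature map. Fixing ϵ in advance gives ϵ-SVR (Vapnik 1998). With $Q_{ij}=\phi(\mathbf x_i)^T\phi(\mathbf x_j)$ and $e=(1,\ldots,1)^T$, the scaled duals are

$$
(D_\nu)\qquad
\begin{aligned}
\min\ \ &\tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+(y/C)^T(\alpha-\alpha^*)\\
&e^T(\alpha-\alpha^*)=0,\quad e^T(\alpha+\alpha^*)\le\nu,\quad 0\le\alpha_i,\alpha_i^*\le1/l,
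\end{aligned}
$$

$$
(D_\epsilon)\qquad
\begin{aligned}
\min\ \ &\tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+(y/C)^T(\alpha-\alpha^*)+(\epsilon/C)e^T(\alpha+\alpha^*)\\
&e^T(\alpha-\alpha^*)=0,\quad 0\le\alpha_i,\alpha_i^*\le1/l .
\end{aligned}
$$

Let $\nu^*$ be the least value of $e^T(\alpha+\alpha^*)$ over the optimal solutions of $(D_\epsilon)$ with $\epsilon=0$. The main theorem of Chang and Lin (2002) shows that for $\nu<\nu^*$, the solutions of $(D_\nu)$ solve some $(D_\epsilon)$ with $\epsilon>0$ and satisfy $e^T(\alpha+\alpha^*)=\nu$. For positive definite $Q$, they also state that ν is a piecewise linear function of ϵ. They do not bound the number of pieces.

The equivalence of the two problems has since been extended to general distributions (Malandii and Uryasev 2022). Algorithms that follow SVR solutions piece by piece appear in (Gunter and Zhu 2005; Wang et al. 2008). For the constrained Lasso, Schmelzer and Hastie (2026) study the analogous map between parameters, and Hobson et al. (2026) give a path algorithm with an exponential termination bound. On worst cases, Gärtner et al. (2012) construct classification paths with $\Omega(2^{l/2})$ pieces. Mairal and Yu (2012) show that the longest Lasso path in $p$ variables has $(3^p+1)/2$ pieces. In those two problems a variable has three states. In SVR it has five, and the only earlier upper bound we know is the resulting count $5^l$.

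We show that the correct base is 3, and that it drops below 3 exactly when ν exceeds 2/3. The reason is an inequality that charges each change of sign of a dual variable to the growth of ν. Over a short range of ν, this leaves each variable only three states at a time.

Section 2 proves this inequality and describes the curve of matching pairs (ν, ϵ). Section 3 gives the upper bounds, with no rank or nondegeneracy assumption. Section 4 constructs long curves near any prescribed (ν, ϵ). The main theorem is in Section 5. For the curve as a whole, our bounds still differ by a factor of order $l$, which we discuss in Section 6.

## 2 The Curve Relating ν-SVR and ϵ-SVR

Throughout, $l\ge2$ and $Q$ is positive semidefinite. If $\epsilon>0$, an optimal solution of $(D_\epsilon)$ has $\alpha_i\alpha_i^*=0$, because otherwise lowering both variables equally would improve it. Put

$$
\beta=l(\alpha^*-\alpha),\qquad H=(C/l)Q,\qquad f(\beta)=\tfrac12\beta^TH\beta-y^T\beta .
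$$

Then $e^T(\alpha+\alpha^*)=\|\beta\|_1/l$ at an optimum, and $(D_\epsilon)$ is equivalent to

$$
(B_\epsilon)\qquad \min\ f(\beta)+\epsilon\|\beta\|_1\quad\text{subject to}\quad e^T\beta=0,\ \ -1\le\beta_i\le1 .
$$

By the Karush-Kuhn-Tucker (KKT) conditions, a feasible β is optimal if and only if, for some $b$, the residual $r=y-H\beta-be$ satisfies

$$
\begin{cases}
r_i\le-\epsilon&\text{if }\beta_i=-1,\\
r_i=-\epsilon&\text{if }-1<\beta_i<0,\\
|r_i|\le\epsilon&\text{if }\beta_i=0,\\
r_i=\epsilon&\text{if }0<\beta_i<1,\\
r_i\ge\epsilon&\text{if }\beta_i=1 .
\end{cases}\tag{2.1}
$$

We call these five cases for $\beta_i$ its *states*. The list of the $l$ states is the *pattern* of β.

**Definition 1** *The ν–ϵ curve of the problem is*
$$\Gamma=\{(\|\beta\|_1/l,\ \epsilon):\ \epsilon>0,\ \beta\text{ is optimal for }(B_\epsilon)\}.$$

Lemma 2 of Chang and Lin (2002) says that the left side of (2.2) below is nonnegative. All our upper bounds come from the term on the right.

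**Lemma 1** *Let β and β′ be optimal for $(B_\epsilon)$ and $(B_{\epsilon'})$, where $\epsilon,\epsilon'>0$, and let $I=\{i:\beta_i\beta_i'<0\}$. Then*

$$
(\epsilon-\epsilon')\big(\|\beta'\|_1-\|\beta\|_1\big)\ \ge\ 2\sum_{i\in I}\big(\epsilon|\beta_i'|+\epsilon'|\beta_i|\big).\tag{2.2}
$$

**Proof.** The point $\beta_\lambda=\beta+\lambda(\beta'-\beta)$ is feasible for $0\le\lambda\le1$. For small $\lambda>0$,

$$
\|\beta_\lambda\|_1=\|\beta\|_1+\lambda\Big(\|\beta'\|_1-\|\beta\|_1-2\sum_{i\in I}|\beta_i'|\Big).
$$

Convexity gives $f(\beta_\lambda)\le f(\beta)+\lambda(f(\beta')-f(\beta))$. Since β is optimal,

$$
0\le f(\beta')-f(\beta)+\epsilon\Big(\|\beta'\|_1-\|\beta\|_1-2\sum_{i\in I}|\beta_i'|\Big).
$$

Exchange the roles of $(\beta,\epsilon)$ and $(\beta',\epsilon')$ and add the two inequalities. □

The next two lemmas use standard arguments of parametric quadratic programming. We prove them because we allow singular $Q$ and degenerate solutions.

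**Lemma 2** *The set Γ is a polygonal curve along which ν is nondecreasing and ϵ is nonincreasing. It has finitely many edges, that is, maximal straight subarcs of positive length. Optimal solutions that belong to relative interior points of different edges have different patterns.*

**Proof.** For fixed ϵ, the optimal set is nonempty, compact and convex, so the corresponding values of ν form a compact interval. By Lemma 1 these intervals are ordered oppositely to ϵ. Limits of optimal solutions are optimal, so Γ is closed in $R\times(0,\infty)$. Hence Γ is the graph of a nonincreasing function of ϵ with its jumps filled in. It is therefore a curve, parametrized by $\epsilon-\nu$.

Fix a pattern. The triples $(\beta,b,\epsilon)$ with $\epsilon>0$ for which β is feasible, has this pattern and satisfies (2.1) form a convex set. The norm $\|\beta\|_1$ is linear on this set, so its image in Γ is convex. A nonempty convex subset of Γ is a point or a straight subarc, and so lies in one edge. Finitely many such sets cover Γ, which proves the remaining claims. □

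**Lemma 3** *If $(\nu,\epsilon)\in\Gamma$, the optimal solutions of $(D_\nu)$ are exactly the optimal solutions of $(D_\epsilon)$ with $e^T(\alpha+\alpha^*)=\nu$. Each $\nu\in[0,\nu^*)$ has such an ϵ, and this ϵ is unique unless $l\nu$ is an even integer.*

**Proof.** Let $G$ be the objective of $(D_\nu)$, and let $(\bar\alpha,\bar\alpha^*)$ solve $(D_\epsilon)$ with $e^T(\bar\alpha+\bar\alpha^*)=\nu$. Every feasible point of $(D_\nu)$ satisfies

$$
G(\alpha,\alpha^*)\ge G(\bar\alpha,\bar\alpha^*)+(\epsilon/C)\big(\nu-e^T(\alpha+\alpha^*)\big)\ge G(\bar\alpha,\bar\alpha^*).
$$

Both inequalities are equalities exactly when the point solves $(D_\epsilon)$ and $e^T(\alpha+\alpha^*)=\nu$. This proves the first claim.

For $\epsilon>\max_i|y_i|$, the only solution of $(B_\epsilon)$ is zero. As $\epsilon\downarrow0$, every limit point of solutions is optimal for $\epsilon=0$, so its norm is at least $l\nu^*$. Since Γ is connected, every $\nu\in[0,\nu^*)$ occurs on it.

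Finally, a fixed solution of $(D_\nu)$ gives a β that is optimal for every ϵ matched with ν. Its positive and negative parts each sum to $l\nu/2$. If this is not an integer, there are $i,j$ with $0<\beta_i<1$ and $-1<\beta_j<0$. Then (2.1) gives $2\epsilon=(y-H\beta)_i-(y-H\beta)_j$, which determines ϵ. □

Thus Γ records the correspondence of Chang and Lin. We measure its size as follows.

**Definition 2** *For an open set $U\subset R^2$, let $N_l(U)$ be the largest number of edges of Γ that meet $U$, over all positive semidefinite $l\times l$ matrices $Q$, all $y\in R^l$ and all $C>0$. Write $N_l=N_l(R^2)$, and put*

$$
\rho(\nu)=\begin{cases}3&0<\nu\le2/3,\\[2pt] 2^\nu\nu^{-\nu}(1-\nu)^{-(1-\nu)}&2/3<\nu<1.\end{cases}
$$

The function ρ is continuous, and it decreases from 3 to 2 on $(2/3,1)$.

## 3 Upper Bounds for Any Kernel Matrix

A *chain* is a sequence $\beta^1,\ldots,\beta^N$ of vectors with distinct patterns, where $\beta^k$ is optimal for $(B_{\epsilon^k})$ and the norms $t^k=\|\beta^k\|_1$ satisfy

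$$t^1\le\cdots\le t^N,\qquad \epsilon^1\ge\cdots\ge\epsilon^N>0 .$$

Suppose that $N$ edges meet an open set $U$. Choose on each a relative interior point in $U$, together with a corresponding optimal solution. By Lemma 2, ordering them along Γ gives a chain with all $(t^k/l,\epsilon^k)\in U$. It therefore suffices to bound the length of chains. The simplest case is a small rectangle.

**Lemma 4** *If $U=(\nu_0,\nu_1)\times(\epsilon_0,\epsilon_1)$, $\epsilon_0>0$ and $l(\nu_1-\nu_0)(\epsilon_1-\epsilon_0)\le2\epsilon_0$, then $N_l(U)\le3^l$.*

**Proof.** If $\beta_i^k\beta_i^{k'}<0$, then (2.2) gives $2\epsilon_0(|\beta_i^k|+|\beta_i^{k'}|)<2\epsilon_0$. So a coordinate that takes both signs along the chain never equals $\pm1$. Any other coordinate stays in $[0,1]$ or stays in $[-1,0]$. In each case it has at most three states. □

For an arbitrary chain and $k<k'$, dividing (2.2) by $\epsilon^k$ gives

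$$
2\sum_{i:\ \beta_i^k\beta_i^{k'}<0}|\beta_i^{k'}|\ \le\ t^{k'}-t^k.\tag{3.1}
$$

For $w=0,\ldots,l$, let *window* $w$ consist of the indices $k$ with $w\le t^k<w+1$. At an index $k$ of a window, we give each coordinate $i$ a *type*:

- It is *mixed* if it takes both signs at the indices of the window up to and including $k$.
- Otherwise it has type $-$ if its first nonzero value in the whole window is negative.
- In all remaining cases it has type $+$.

*Block* $(w,m)$ consists of the indices in window $w$ at which exactly $m$ coordinates are mixed.

**Lemma 5** *The type of each coordinate is constant on a block. Coordinates of type $+$, of type $-$, and of mixed type lie in $[0,1]$, $[-1,0]$, and $(-\frac12,\frac12)$, respectively. Hence the patterns of a block lie in a product of $l$ sets of three states.*

**Proof.** Within a window, a type can change only by becoming mixed, and it then stays mixed. So $m$ determines all types. The ranges for types $+$ and $-$ follow from the definition. If coordinate $i$ is mixed at $k$ and $\beta_i^k\ne0$, it had the opposite sign earlier in the window. Then (3.1) gives $2|\beta_i^k|<1$. □

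This already gives $N_l\le(l+1)^23^l$. To remove one factor of $l$, we show that the number of mixed coordinates cannot fall quickly from one large block to another.

**Lemma 6** *Every chain has length at most $(34l+25)3^l$.*

**Proof.** Put $q=11/12$, so that $q^8<1/2$. Write the size of a nonempty block as $q^{\lambda(w,m)}3^l$. By Lemma 5, $\lambda(w,m)\ge0$.

Consider nonempty blocks $(w,m)$ and $(w',m')$ with $d=w'-w>0$. Draw one pattern uniformly from each of their two product sets, independently. Let $K$ be the number of coordinates that are mixed in the first block but not in the second. Then $K\ge m-m'$.

Say that such a coordinate is in conflict if it equals $\pm1$ in the second pattern and has the opposite sign in the first. The number $X$ of conflicts is binomial with parameters $K$ and $1/9$. If both patterns occur in their blocks, (3.1) gives $2X<d+1$, and so $2X\le d$. Therefore

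$$
q^{\lambda(w,m)+\lambda(w',m')}\le P(2X\le d)\le2^d\,E[4^{-X}]=2^dq^K\le q^{\,m-m'-8d}.\tag{3.2}
$$

For a nonempty window define

$$A_w=\min_m\,(m+\lambda(w,m))\ge0,\qquad B_w=\max_m\,(m-\lambda(w,m))\le l,$$

where $m$ ranges over its nonempty blocks. By (3.2),

$$
B_w-A_{w'}\le8(w'-w)\qquad\text{for }w<w'.\tag{3.3}
$$

By definition, $\lambda(w,m)\ge\max(0,\,A_w-m,\,m-B_w)$. So in the sum $\sum_mq^{\lambda(w,m)}$, the terms with $m\le A_w$ contribute at most $1/(1-q)=12$, and so do the terms with $m\ge B_w$. At most $\max(B_w-A_w,0)+1$ terms remain. Window $w$ thus has at most

$$\big(\max(B_w-A_w,0)+25\big)3^l$$

indices. Let $w_1<\cdots<w_s$ be the nonempty windows with $B_w>A_w$, if there are any. By (3.3),

$$
\sum_{j=1}^s(B_{w_j}-A_{w_j})=B_{w_s}-A_{w_1}+\sum_{j=1}^{s-1}(B_{w_j}-A_{w_{j+1}})\le l+8l .
$$

The chain therefore has length at most $(9l+25(l+1))3^l$. □

When ν exceeds 2/3, most patterns in a product set have too few nonzero coordinates to reach the norm $l\nu$. Mixed coordinates make the shortage worse, because they are small.

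**Lemma 7** *Fix $\nu_0\in(2/3,1)$. If $U\subset\{\nu>\nu_0\}$ is open, then $N_l(U)\le c\,\rho(\nu_0)^l/l$, where $c$ depends only on $\nu_0$.*

**Proof.** Put $z=\nu_0/(2(1-\nu_0))>1$. Then $(1+2z)z^{-\nu_0}=\rho(\nu_0)$. The numbers $\binom nj(2z)^j/(1+2z)^n$ are binomial probabilities with parameter $\nu_0$, so they are $O((n+1)^{-1/2})$ uniformly in $j$. Summing a geometric series gives, for all $n\ge0$ and all real $x$,

$$
V(n,x):=\sum_{j\ge x}\binom nj2^j\le c_1\frac{(1+2z)^nz^{-x}}{\sqrt{n+1}},\tag{3.4}
$$

where $c_1$ depends only on $\nu_0$.

Consider a nonempty block $(w,m)$ with $l_\pm$ coordinates of type $\pm$. Here $w>l\nu_0-1$. Fix the states of the mixed coordinates, with $m_+$ positive and $m_-$ negative. The positive and negative parts of a vector in the block each sum to at least $w/2$. By Lemma 5, at least $(w-m_\pm)/2$ coordinates of type $\pm$ are nonzero, and each of them has two possible states. So the other states can be chosen in at most

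$$V\big(l_+,(w-m_+)/2\big)\,V\big(l_-,(w-m_-)/2\big)$$

ways. The sum of $z^{(m_++m_-)/2}$ over all states of the mixed coordinates is $(1+2\sqrt z)^m$. By (3.4), the block has size at most

$$
\frac{c_1^2\,(1+2z)^l\,z^{-w}\,\kappa^m}{\sqrt{(l_++1)(l_-+1)}},\qquad\text{where }\ \kappa=\frac{1+2\sqrt z}{1+2z}<1 .
$$

Since the block is nonempty, $l_\pm+m\ge w/2$. Hence $(l_\pm+1)(m+1)\ge w/2+1>l\nu_0/2$. Summing over blocks, the chain has length at most

$$
\frac{2c_1^2}{l\nu_0}(1+2z)^l\sum_{w>l\nu_0-1}z^{-w}\sum_{m\ge0}(m+1)\kappa^m=O\big(\rho(\nu_0)^l/l\big).\qquad\square
$$

## 4 Lower Bounds for the RBF Kernel

We first build a circuit whose gates run through many states as one input varies. We then simulate it by $(B_\epsilon)$. Two ideas are borrowed. Tripling the number of pieces by a reflection follows Mairal and Yu (2012). Simulating gates by squared terms with rapidly decreasing weights follows Fearnley et al. (2024), who credit the weights to Krentel (1990). Our additional task is to keep $e^T\beta=0$ and to hold $\|\beta\|_1$ near a prescribed value of order $l$, while losing only a constant factor against Section 3.

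There are two kinds of gates:

$$
\text{clipping: }\ \pi(s)=\min(1,\max(0,s)),\qquad\text{shrinking: }\ \pi(s)=\operatorname{sign}(s)\max(|s|-1,0).
$$

Each has three affine pieces of slope 0 or 1, which we number 1, 2, 3 from left to right.

**Definition 3** *A design of length $n$ consists of gates $\pi_1,\ldots,\pi_n$ and affine functions $\theta_j(u_1,\ldots,u_{j-1})$, with $\theta_j=0$ at shrinking gates. For a word $p\in\{1,2,3\}^n$, define recursively $\hat\theta_j=\theta_j(\hat u_1,\ldots,\hat u_{j-1})$ and, according as $p_j=1,2,3$,*

$$
\hat u_j=0,\ \hat\theta_j,\ 1\quad\text{at a clipping gate},\qquad \hat u_j=-1,\ 0,\ 1\quad\text{at a shrinking gate}.
$$

*The word is admissible if $0<\hat\theta_j<1$ at every clipping gate.*

For an admissible word put $\hat s_j=2\hat u_j-\hat\theta_j\in[-2,2]$. Checking the six cases shows that $\hat s_j$ is interior to piece $p_j$ and that $\pi_j(\hat s_j)=\hat u_j$.

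**Lemma 8** *For every design and every $\eta>0$, there are affine functions $s_j(u_0,\ldots,u_{j-1})$, $j=1,\ldots,n$, with the following property. Each admissible word has an input $u_0$ for which the recursion $u_j=\pi_j(s_j)$ gives $|s_j-\hat s_j|<\eta$ for all $j$.*

**Proof.** Put $g_0=u_0$ and $g_j=s_j-2u_j+\theta_j$. We prove by induction on $n$ that each admissible word has a compact interval of inputs on which the stated inequalities hold and $g_n$ takes both signs. For $n=0$, use $[-1,1]$.

Let $n\ge1$. Decrease η so that $\eta<1$ and $(\hat s_n-\eta,\hat s_n+\eta)$ lies in piece $p_n$ for every admissible word. Apply the induction hypothesis to the first $n-1$ gates with accuracy $\eta'\le\eta$. The gates are 1-Lipschitz, so for small $\eta'$ we have $|\theta_n-\hat\theta_n|<\eta/2$ on all the resulting intervals.

Set $s_n=Mg_{n-1}$, with $M$ so large that $s_n$ takes values below $-3$ and above $3$ on each of these finitely many intervals. Fix an admissible word. By continuity, the interval of its prefix has a compact subinterval that $s_n$ maps onto $[\hat s_n-\eta/2,\hat s_n+\eta/2]$. On this subinterval,

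$$g_n=\pm(s_n-\hat s_n)+(\theta_n-\hat\theta_n),$$

where the sign is fixed by the slope of piece $p_n$. Hence $g_n$ takes both signs there. □

The next lemma turns words into edges of Γ. It uses two groups of extra coordinates, of sizes $k_+$ and $k_-$, to absorb changes in the positive and negative parts of β.

**Lemma 9** *Take a design of length $n$ and divide its clipping gates into sets $J_+$ and $J_-$. Let $k_\pm\ge1$ be integers, $l=n+k_++k_-$ and $\bar t>0$. Call an admissible word good if, for both signs,*

$$
0<\frac{\bar t}2-\sum_{j\in J_\pm}\hat u_j<k_\pm .\tag{4.1}
$$

*Let $\bar\epsilon>0$, and let $U$ be an open set containing $(\bar t/l,\bar\epsilon)$. Then there are a positive definite $H$ and a vector $y$ for which the number of edges meeting $U$ is at least the number of good words.*

**Proof.** Multiplying $H$, $y$ and ϵ by one positive number does not change the solutions, so we may assume $\bar\epsilon=1$. Apply Lemma 8 with small η. Each good word then has an input τ, producing values $\bar u=(\bar u_0,\ldots,\bar u_n)$ with $\bar u_0=\tau$, such that $s_j(\bar u)$ is interior to piece $p_j$ and (4.1) holds with $\bar u$ in place of $\hat u$.

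*Step 1: the objective.* Let $J_0$ be the set of shrinking gates. Divide $\{n+1,\ldots,l\}$ into sets $K_\pm$ of sizes $k_\pm$. For $\delta>0$, introduce coordinates $(u,d)$ on the hyperplane $e^T\beta=0$ by

$$
\beta_j=\pm u_j\ \ (j\in J_\pm),\qquad \beta_j=\delta^{j+2}u_j\ \ (j\in J_0),\qquad
\sum_{i\in J_+\cup K_+}\beta_i-\sum_{i\in J_-\cup K_-}\beta_i=\bar t+\delta u_0 .
$$

The vector $d$ lists the differences of consecutive entries of β within $K_+$ and within $K_-$. The relations above give

$$
\pm\sum_{i\in K_\pm}\beta_i=\frac{\bar t+\delta u_0}2-\sum_{j\in J_\pm}u_j\mp\frac12\sum_{j\in J_0}\beta_j ,\tag{4.2}
$$

so $\beta\mapsto(u,d)$ is an affine bijection from the hyperplane onto $R^{l-1}$. Define

$$
f=\tfrac12\delta^2u_0^2-\delta u_0+\tfrac12\sum_{j=1}^n\delta^{j+2}(u_j-s_j(u))^2+\tfrac12\|d\|_2^2 .
$$

This is strictly convex, because $s_j$ involves only $u_0,\ldots,u_{j-1}$. Extend it to $R^l$ as $f(P\beta)+(e^T\beta)^2$, where $P$ is the orthogonal projection onto the hyperplane. Up to a constant, the extension equals $\frac12\beta^TH\beta-y^T\beta$ with $H$ positive definite.

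*Step 2: each good word gives a pattern.* Fix a good word, and put $\epsilon=1-\delta\tau$ and $s_0=\tau$. Up to a constant,

$$
f+\epsilon\Big(\delta u_0+\sum_{j\in J_0}|\beta_j|\Big)=\tfrac12\sum_{j=0}^n\delta^{j+2}(u_j-s_j)^2+\epsilon\sum_{j\in J_0}\delta^{j+2}|u_j|+\tfrac12\|d\|_2^2 .
$$

Let $(u,d)$ minimize this function subject only to $0\le u_j\le1$ for $j\in J_+\cup J_-$. We show that for small δ it solves $(B_\epsilon)$. Clearly $d=0$. Put

$$
\tilde s_j=s_j(u)+\sum_{k>j}\delta^{k-j}(u_k-s_k(u))\frac{\partial s_k}{\partial u_j}.
$$

The optimality conditions are

$$
u_0=\tilde s_0,\qquad u_j=\pi_j(\tilde s_j)\ \ (j\in J_\pm),\qquad u_j=\operatorname{sign}(\tilde s_j)\max(|\tilde s_j|-\epsilon,0)\ \ (j\in J_0).\tag{4.3}
$$

Let $\Delta=\max_j|u_j-\bar u_j|$. With constants independent of δ, we have $\tilde s_j-s_j(u)=O(\delta(1+\Delta))$ and $\epsilon-1=O(\delta)$. Induction on $j$ in (4.3) gives $u_j-\bar u_j=O(\delta(1+\Delta))$. Hence, as $\delta\to0$, we have $\Delta=O(\delta)$ and $\tilde s_j\to s_j(\bar u)$.

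For small δ, therefore, $\tilde s_j$ is interior to piece $p_j$ of the corresponding map in (4.3), and $|\beta_j|<1$ on $J_0$. Also, (4.1), (4.2) and $d=0$ give $0<\pm\beta_i<1$ on $K_\pm$. So β is feasible, and its pattern determines the word. Moreover $(\|\beta\|_1/l,\epsilon)$ tends to $(\bar t/l,1)$, so it lies in $U$.

We now check (2.1). The derivative of $f$ along a direction $v$ of the hyperplane is $-r^Tv$. Since $\partial f/\partial d=0$, the residual is constant on $K_+$ and constant on $K_-$. Since $\partial f/\partial u_0=-\epsilon\delta$, the first constant exceeds the second by $2\epsilon$. Choose $b$ so that $r_i=\pm\epsilon$ on $K_\pm$. For $j\ge1$ we have $\partial f/\partial u_j=\delta^{j+2}(u_j-\tilde s_j)$, and (4.2) then gives

$$
\pm r_j=\epsilon+\delta^{j+2}(\tilde s_j-u_j)\ \ (j\in J_\pm),\qquad r_j=\tilde s_j-u_j\ \ (j\in J_0).
$$

By (4.3), condition (2.1) holds for small δ, and all its inequalities are strict. Fix one δ that works for all good words.

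*Step 3: the patterns give different edges.* For one of these patterns, let $F=\{i:0<|\beta_i|<1\}$. Let σ equal $\operatorname{sign}\beta$ on $F$ and zero elsewhere. Let $v$ equal β outside $F$ and zero on $F$. With β fixed outside $F$, the equations $r_F=\epsilon\sigma_F$ and $e^T\beta=0$ form a nonsingular system in $(\beta_F,b)$. All other conditions are strict, so the pattern persists under small changes of $(H,y,\epsilon)$. It thus contributes a segment of positive length to $\Gamma\cap U$, also after a small perturbation of $(H,y)$.

Define a vector $h$ supported on $F$ and a scalar μ by $(Hh)_F=\sigma_F+\mu e_F$ and $e^Th=0$. They are rational functions of $H_{FF}$. On the segment,

$$\sigma^T\beta=h^TH(\beta-v)+\mu e^Tv,\qquad h^TH\beta=h^T(y-\epsilon\sigma).$$

Since $\|\beta\|_1=\|v\|_1+\sigma^T\beta$, the segment lies on the line

$$
l\nu=L(H,y)-\epsilon\,h^T\sigma,\qquad L(H,y)=\|v\|_1+\mu e^Tv+h^T(y-Hv).
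$$

We claim that different patterns have different rational functions $L$. The vector σ has entries of both signs, on $K_+$ and $K_-$. So at $H=I$ we have $|\mu|<1$ and $\operatorname{sign}h=\sigma$. The coefficient of $y$ in $L$ therefore determines σ, and with it $F$. Suppose two patterns share σ but have $v_j\ne v_j'$ for some $j\notin F$, and take $i\in F$. The derivative of $L-L'$ with respect to the entry $H_{ij}=H_{ji}$ is $-h_i(v_j-v_j')$, which is nonzero at $H=I$. This proves the claim.

Hence an arbitrarily small perturbation of $(H,y)$ makes all the values $L(H,y)$ distinct. The segments then lie on different lines, and so in different edges. □

Only the restriction of $H$ to the hyperplane matters in $(B_\epsilon)$. This lets us pass to the RBF kernel.

**Lemma 10** *Let $H$ be positive definite and $\gamma>0$. There are $C>0$ and $\mathbf x_1,\ldots,\mathbf x_l\in R^{l-1}$ such that $Q_{ij}=\exp(-\gamma\|\mathbf x_i-\mathbf x_j\|^2)$ satisfies $(C/l)\beta^TQ\beta=\beta^TH\beta$ whenever $e^T\beta=0$.*

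**Proof.** Put $D_{ij}=(H_{ii}+H_{jj})/2-H_{ij}$, so that $-\beta^TD\beta=\beta^TH\beta$ on the hyperplane. For small $\lambda>0$, put $E_{ij}=-\gamma^{-1}\log(1-\lambda D_{ij})$. This matrix is symmetric with zero diagonal. Since $\gamma E/\lambda\to D$, it is negative definite on the hyperplane for small λ.

As in Schoenberg (1935), $-\frac12PEP$ is then the Gram matrix of points in $R^{l-1}$ with $\|\mathbf x_i-\mathbf x_j\|^2=E_{ij}$. For these points $Q=ee^T-\lambda D$. Take $C=l/\lambda$. □

It remains to find many good words with bounded $k_\pm$. If the $\theta_j$ are constant, the sum in (4.1) typically fluctuates by order $\sqrt l$. For $\nu_0\le2/3$ we remove this fluctuation by letting the last few $\theta_j$ react to the earlier values.

**Lemma 11** *Fix $\nu_0\in(0,1)$. There is $c>0$ such that, for all large $n$ and all $T$ with $|T-\nu_0n|\le14$, some design of length $n$ has at least*

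$$
c\,3^n\ \ \text{if }\nu_0\le2/3,\qquad c\,\rho(\nu_0)^n/\sqrt n\ \ \text{if }\nu_0>2/3
$$

*admissible words with $|S-T|<13$. Here $S$ is the sum of $\hat u_j$ over the clipping gates.*

**Proof.** Case 1: $\nu_0>2/3$. Use $n$ clipping gates with $\theta_j=1-1/n$. A word with exactly $k=\lceil T\rceil$ letters different from 1 has $k-1\le S\le k$. There are $\binom nk2^k$ such words. Since $k=\nu_0n+O(1)$, Stirling's formula gives the bound.

Case 2: $\nu_0\le2/3$. Put $n_2=\lceil\sqrt n\rceil$ and $n_1=\lfloor3\nu_0n/2\rfloor-n_2$. Use first $n_1$ clipping gates with $\theta_j=1-1/n$, then $n_2$ further clipping gates, and then $n-n_1-n_2\ge0$ shrinking gates. For $0\le j\le n_2$, define

$$
R_j=n_2+73-j,\qquad Y_j=\frac1{R_j}\Big(\sum_{i=1}^{n_1+j}u_i+\frac{n_2-j}2-T\Big).
$$

For $0\le j<n_2$, set $\theta_{n_1+j+1}=\frac12-3Y_j$. Choose a word uniformly at random and evaluate these functions at $\hat u$.

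The sum of the first $n_1$ values is within 1 of a binomial variable with parameters $n_1$ and $2/3$. This variable has mean $T+O(\sqrt n)$ and standard deviation $\Theta(\sqrt n)$. The event $|Y_0|\le1/12$ holds whenever it lies in a certain interval of length at least $n_2/6$, at distance $O(\sqrt n)$ from the mean. By the central limit theorem, this event has probability at least some $c'>0$ for large $n$.

Given the earlier letters, $\hat u_{n_1+j+1}$ has mean $(1+\hat\theta_{n_1+j+1})/3=\frac12-Y_j$. Also,

$$R_{j+1}Y_{j+1}=R_jY_j+\hat u_{n_1+j+1}-\tfrac12,\qquad R_{j+1}=R_j-1 .$$

So $(Y_j)$ is a martingale. Stop it when $|Y_j|\ge1/6$. Before then, the next $\hat\theta$ lies in $(0,1)$, and the next increment has conditional variance at most $1/(4R_{j+1}^2)$. Given $Y_0$, the stopped martingale therefore has variance at most $\sum_{R\ge73}1/(4R^2)\le1/288$.

If $|Y_0|\le1/12$, Chebyshev's inequality bounds the probability of stopping by $144/288=1/2$. If the martingale does not stop, the word is admissible and $|S-T|=73|Y_{n_2}|<13$. Thus at least $(c'/2)3^n$ words qualify. □

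## 5 The Worst-Case Number of Edges

The lemmas combine into our main result.

**Theorem 1**

1. *For every positive semidefinite $Q$, the set Γ is a monotone polygonal curve whose first coordinate takes all values in $[0,\nu^*)$. For $(\nu,\epsilon)\in\Gamma$, the solutions of $(D_\nu)$ are exactly the solutions of $(D_\epsilon)$ with $e^T(\alpha+\alpha^*)=\nu$.*

2. *For all $l\ge2$,*
$$3^{l-2}\le N_l\le(34l+25)\,3^l .$$

3. *Fix $\nu_0\in(0,1)$. Let $U=(\nu_0,\nu_1)\times(\epsilon_0,\epsilon_1)$, where $\nu_1>\nu_0$ and $0\le\epsilon_0<\epsilon_1\le\infty$ may depend on $l$. As $l\to\infty$, with constants that depend only on $\nu_0$:*

   *(a) If $\nu_0\le2/3$, then $N_l(U)=\Omega(3^l)$. If also $l(\nu_1-\nu_0)(\epsilon_1-\epsilon_0)\le2\epsilon_0$, then $N_l(U)=\Theta(3^l)$.*

   *(b) If $\nu_0>2/3$, then $N_l(U)=\Theta\big(\rho(\nu_0)^l/l\big)$.*

   *For every such $U$, therefore, $N_l(U)^{1/l}\to\rho(\nu_0)$.*

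4. *All these lower bounds hold for the RBF kernel with any prescribed $\gamma>0$ and inputs in $R^{l-1}$.*

**Proof.** Part 1 follows from Lemmas 2 and 3. The upper bounds are Lemmas 4, 6 and 7.

For the lower bound in part 2, apply Lemma 9 with $l-2$ shrinking gates, $k_+=k_-=1$ and $\bar t=1$. All $3^{l-2}$ words are good.

For the lower bounds in part 3, write $l=2n+k_++k_-$ with $k_+=26$ and $k_-\in\{26,27\}$. Choose $(\bar t/l,\bar\epsilon)\in U$ with $l\nu_0<\bar t<l\nu_0+1$, and put $T=\bar t/2-13$. Then $|T-\nu_0n|\le14$.

Concatenate two copies of the design of Lemma 11, each using only its own variables. Let $J_+$ and $J_-$ be the clipping gates of the first and second copy. Any two words counted in Lemma 11 concatenate to a good word. This gives $\Omega(3^{2n})$ good words in case (a) and $\Omega(\rho(\nu_0)^{2n}/n)$ in case (b). Since $l-53\le2n\le l$, Lemma 9 gives the stated bounds. The limit follows from these bounds and part 2.

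Part 4 follows from Lemma 10. □

Section 3 bounds arbitrary chains, so its bounds also hold for the number of distinct patterns among all optimal solutions in the given range. When $Q$ is positive definite, the solution of $(B_\epsilon)$ is unique, and it is affine in ϵ on the interval where it has a given pattern. The same bounds then apply to the number of linear pieces of the solution path.

## 6 Conclusions and Discussions

We have made the correspondence between ν-SVR and ϵ-SVR quantitative. Although there are $5^l$ candidate patterns, a single problem visits only $O(l\,3^l)$ of them as ϵ varies. The worst-case exponential rate is $\rho(\nu)$ at every ν. The order is exact up to constants above 2/3, and on small rectangles at or below 2/3.

We have not determined the exact order of $N_l$, which lies between $3^l$ and $l\,3^l$. By Lemmas 4 and 7, any excess over order $3^l$ must be spread over many small rectangles and cannot come from ν bounded away from 2/3 on the right. Our examples are very ill-conditioned and use inputs of dimension $l-1$, so they do not describe typical data. It also remains open whether a similar reduction from five states to three occurs when $C$ varies and ϵ is fixed.
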